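\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DB}{\mathscr{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\qF}{\breve{F}}
\newcommand{\qG}{\breve{G}}
\newcommand{\qP}{\breve{P}}
\DeclareMathOperator{\supp}{supp}

\title{Which distributions are worst cases over Bregman--Wasserstein balls and their intersections?}
\author{Claude}
\date{Autonomous unpublished manuscript}

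\begin{document}
\maketitle

\begin{abstract}
The worst case of a distortion riskmetric over a Bregman--Wasserstein ball depends on a convex generator that the modeller is free to choose. We ask which distributions can be obtained in this way from a given reference, assumed continuous with full support. For distributions of the same type, we give a necessary and sufficient condition and find all generators that produce them. Often there is only one, so that a single worst case reveals the whole ball. Our main result is a dichotomy for distortion risk measures. If the distortion function is a mixture of a concave and a convex one, then, apart from an explicit degenerate case, the worst cases are dense among all distributions that stochastically dominate the reference, even for smooth and strongly convex generators. If it is not such a mixture, they are nowhere dense. We also treat intersections of balls around different references. For a class of distortion functions that includes the differentiable strictly concave ones, a continuous distribution with full support is a worst case if and only if each of its quantiles exceeds that of at least one reference.
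\end{abstract}

\section{Introduction}

Fix a distortion riskmetric $H_g$ and a reference distribution $F$. Given a distribution $G$, we ask whether there are a strictly convex generator $\phi$ and a radius $\ep>0$ such that $G$ solves
\begin{equation}\label{eq:problem}
\max\big\{H_g(P):\ \DB_\phi(P,F)\leq\ep\big\},
\end{equation}
where $\DB_\phi$ denotes the Bregman--Wasserstein divergence. We ask the same question for intersections of several balls.

The question is prompted by \citet{LVB}. They solve \eqref{eq:problem} for general $g$, and they propose the worst case over an intersection of balls as a consensus model for an insurer and its regulator. The maximizing distribution is then itself used to set capital, so it matters how much of it is dictated by the riskmetric and how much by the generators. For Value-at-Risk, they find that all generators lead to the same one-parameter family of extremal distributions. We show that many other risk measures lie at the opposite extreme: choosing the generator amounts to choosing the worst case.

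Two bodies of earlier work are relevant. The first computes the worst case for a given ball. This is done for Wasserstein balls by \citet{BPV} and \citet{LWW}, and for Bregman--Wasserstein balls by \citet{PV}, \citet{TP}, \citet{JZZ} and \citet{LVB}. The second is inverse optimization \citep{CMZ}, in which \citet{LLBD} infer the radius of a Wasserstein ball from observed decisions. We know of no earlier description of the set of worst cases as the generator varies. Our starting point is the optimality equation of \citet{PV}, read as a functional equation for $\phi'$. For a monotone right-hand side, its solution by a series and the uniqueness of monotone solutions belong to the classical theory of such equations, as does the solution of Abel's equation \citep{Kuczma,KCG}. We use these ideas, and we have to deal in addition with right-hand sides that are not monotone, with worst cases that have atoms, and with several references.

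We first characterize the worst cases among the regular distributions, meaning those that are continuous with full support (Theorem~\ref{thm:criterion}). The weight function of $H_g$ may change sign and need not be monotone. The theorem also lists all generators that produce a given distribution. If the weight function has few zeros but is not bounded away from zero, as for the Wang transform and the Gini deviation, one regular worst case determines the ball (Corollary~\ref{cor:identify}).

Our second and main result determines how large the set of worst cases is, for every distortion risk measure (Theorem~\ref{thm:dichotomy}). The set is dense among the distributions that dominate $F$ if and only if $g$ is a non-degenerate mixture of a concave and a convex distortion function. Degeneracy is an explicit condition that can only occur if $g$ has an affine piece. If $g$ is not a mixture, the set is nowhere dense. In particular, for distortion functions without affine pieces there is no intermediate behaviour. Density is already achieved by smooth generators whose second derivative is bounded and bounded away from zero.

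Third, we consider several parties with different, possibly crossing, references. For a large class of mixtures, a regular distribution is a consensus model for some generators and radii if and only if its quantile function lies strictly above the pointwise minimum of the reference quantile functions (Theorem~\ref{thm:several}). Strictly between the lowest and the highest reference, the mixture condition can be dropped (Corollary~\ref{cor:between}). Above all references, the dichotomy persists (Proposition~\ref{prop:persist}).

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:single} and~\ref{sec:several} state the results for one ball and for intersections, and Section~\ref{sec:examples} gives three examples. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $J=(j_0,\infty)$ with $-\infty\leq j_0<\infty$, and let $\M$ be the set of cdfs with finite second moment that give probability one to $J$. We write $\qG$ for the left-continuous quantile function of $G$, and equip $\M$ with the $2$-Wasserstein distance $\lVert\qG-\qP\rVert_2$. The inner product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$, and $k^\uparrow$ is the projection of $k$ onto the non-decreasing functions.

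We call $G\in\M$ \emph{regular} if $\qG$ is a homeomorphism of $(0,1)$ onto $J$. This holds if $G$ has a positive density on $J$. \emph{All reference distributions are assumed to be regular.}

A \emph{generator} is a continuously differentiable, strictly convex function $\phi$ on $J$. Its Bregman--Wasserstein divergence is
\[
\DB_\phi(G,F)=\int_0^1B_\phi\big(\qG(u),\qF(u)\big)\,\dd u,
\qquad B_\phi(z,y)=\int_y^z\big(\phi'(x)-\phi'(y)\big)\,\dd x .
\]
Generators that differ by a positive factor and an affine term yield the same family of balls and are called \emph{equivalent}. A generator is \emph{standard} if it extends to a $C^\infty$ function on $\R$ with $0<\inf\phi''\leq\sup\phi''<\infty$.

Throughout, $g\colon[0,1]\to\R$ has bounded variation, $g(0)=0$, $g\not\equiv0$, and
\begin{equation}\label{eq:endpoint}
|g(t)|+|g(1-t)-g(1)|=O(t^\zeta)\quad\text{as }t\downarrow0,\ \text{for some }\zeta>1/2 .
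\end{equation}
The distortion riskmetric
\[
H_g(G)=\int_{-\infty}^0\big(g(1-G(x))-g(1)\big)\,\dd x+\int_0^\infty g(1-G(x))\,\dd x
\]
is then finite on $\M$ and affine in $\qG$ \citep[Appendix~C.1]{LVB}. If $g$ is absolutely continuous, its weight function is $\gamma(u)=g'(1-u)$, and $H_g(G)=\langle\gamma,\qG\rangle$ when $\gamma\in L^2(0,1)$. A \emph{distortion function} is a non-decreasing $g$ with $g(1)=1$.

\begin{definition}\label{def:worst}
Given $g$ and references $F_1,\dots,F_m$, we call $G\in\M$ a \emph{worst case} if there are generators $\phi_i$ and radii $\ep_i>0$ such that $G$ maximizes $H_g$ over
\[
\big\{P\in\M:\ \DB_{\phi_i}(P,F_i)\leq\ep_i,\ i=1,\dots,m\big\},
\]
and some $P\in\M$ satisfies all $m$ inequalities strictly.
\end{definition}

The last requirement is Slater's condition. It is automatic for $m=1$, and it excludes balls that merely touch, whose common point would be a worst case for every $g$.

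\begin{definition}\label{def:mixture}
A distortion function is a \emph{mixture} if it is a convex combination of a concave and a convex distortion function. Equivalently, it is absolutely continuous and
\begin{equation}\label{eq:ab}
\gamma=a+b,\qquad a\geq0\text{ non-decreasing},\quad b\geq0\text{ non-increasing}.
\end{equation}
A mixture is \emph{strict} if $a$ and $b$ can be chosen continuous, with at least one of them strictly monotone. It is \emph{degenerate} if, for some $r\geq0$, there are non-empty open intervals $I_0<I_1<\dots<I_{2r}$ on which $\gamma$ takes constant values $c_0,\dots,c_{2r}$ with
\[
c_0-c_1+c_2-\dots+c_{2r}=0 .
\]
\end{definition}

By \eqref{eq:endpoint}, $a(1-t)$ and $b(t)$ are $O(t^{\zeta-1})$, so that $a,b\in L^2(0,1)$. With $c=a(0+)+b(1-)$, we may replace $a$ and $b$ by $a-a(0+)+cu$ and $b-b(1-)+c(1-u)$. This achieves
\begin{equation}\label{eq:normal}
a(0+)=b(1-)=0,
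\end{equation}
and it makes both functions strictly monotone if $c>0$. Strict mixtures therefore include the identity, which gives the mean, all differentiable strictly concave or strictly convex distortion functions, and all inverse-S-shaped ones with a continuous weight function bounded away from zero.

Mixtures are easy to recognize. Suppose that $\gamma$ is right-continuous and of locally bounded variation, and let $\nu=\nu^+-\nu^-$ be the Jordan decomposition of its Stieltjes measure on $(0,1)$. Then \eqref{eq:ab} holds if and only if
\begin{equation}\label{eq:test}
\nu^-\big((s,1)\big)\leq\gamma(s)\qquad\text{for all }s\in(0,1).
\end{equation}
Indeed, \eqref{eq:ab} gives $\nu^-((s,1))\leq b(s)$. Conversely, one can take $b(s)=\nu^-((s,1))$ and $a=\gamma-b$.

We use the following case of a result in \citet[Section~3.2]{LVB}. If $\phi$ is standard, $\gamma\in L^2(0,1)$, and
\begin{equation}\label{eq:forward}
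\qG=(\phi')^{-1}\Big(\big(\phi'(\qF)+\gamma\big)^\uparrow\Big)
\end{equation}
differs from $\qF$, then $G$ is the unique maximizer of $H_g$ among the distributions on $\R$ with finite second moment whose divergence from $F$ is at most $\DB_\phi(G,F)$.

\section{Worst cases over a single ball}\label{sec:single}

In this section $m=1$ and $F=F_1$.

\subsection{Signed weight functions}

Let $G$ be regular and let $g$ be absolutely continuous with $\gamma\in L^2(0,1)$. Define
\[
T:=\qG\circ F,\qquad w:=\gamma\circ F .
\]
Thus $T$ is the increasing homeomorphism of $J$ that transports $F$ to $G$. By Lemmas~\ref{lem:foc} and~\ref{lem:verify}, $G$ is a worst case for $\phi$ and some radius if and only if a positive multiple $h$ of $\phi'$ solves
\begin{equation}\label{eq:cohom}
h(Tx)-h(x)=w(x),\qquad x\in J .
\end{equation}
In particular, regular worst cases can only exist if $\gamma$ has a continuous version.

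Define functions $w_n$, $n\in\mathbb Z$, by $w_0=0$ and $w_{n+1}=w+w_n\circ T$. For $x<y$ in $J$, let
\begin{equation}\label{eq:M}
M(x,y):=\sup\sum_{j=1}^l\big(w_{n_j}(x_{j-1})-w_{n_j}(x_j)\big)\in[0,\infty],
\end{equation}
where the supremum is over all partitions $x=x_0<\dots<x_l=y$ and all integers $n_1,\dots,n_l$. This definition is modelled on the supremum of partial sums by which \citet{Loynes} constructs the smallest stationary workload of a queue.

\begin{theorem}[Regular worst cases and their generators]\label{thm:criterion}
Let $\gamma\in L^2(0,1)$ be continuous and let $G$ be regular. If $M$ takes the value $\infty$, then $G$ is not a worst case. Otherwise, $M(x,y)=h_0(y)-h_0(x)$ for a continuous non-decreasing function $h_0$, the function $\kappa:=w-h_0\circ T+h_0$ is constant, and the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $G$ is a worst case if and only if either
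\begin{enumerate}[label=(\alph*)]
\item $\kappa\,(Tx-x)>0$ for all $x\in J$, or
\item $\kappa=0$ and $h_0$ is strictly increasing on every component of $\{x:Tx\neq x\}$.
\end{enumerate}
\item Up to equivalence, the generators that produce $G$ are those with $\phi'=h_0+A$, where $A$ is a continuous non-decreasing solution of $A\circ T-A=\kappa$ for which $h_0+A$ is strictly increasing.
\item If $G$ is a worst case, its generator is unique up to equivalence if and only if $\kappa=0$ and $\gamma$ has at most countably many zeros.
\end{enumerate}
\end{theorem}

For the Gini deviation, $\gamma(u)=2u-1$ is increasing, so that $M(x,y)=\sum_{n\geq1}(w(T^{-n}y)-w(T^{-n}x))$. Hence a regular $G$ is a worst case if and only if it has the same median as $F$ and $\sum_{n\geq1}(2F(T^{-n}x)-1)$ converges for every $x$.

\begin{corollary}[Identification]\label{cor:identify}
Let $\gamma\in L^2(0,1)$ be continuous, with $\inf|\gamma|=0$ and at most countably many zeros. Two Bregman--Wasserstein balls around $F$ that have the same regular worst case are equal.
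\end{corollary}

For such riskmetrics, the worst case fixes the best case and the bounds on every other riskmetric. The penalties for upward and downward deviations can thus differ, but they cannot be calibrated separately.

\subsection{Distortion risk measures}

For strict mixtures, the criterion reduces to stochastic dominance and a generator can be written down.

\begin{proposition}\label{prop:series}
Let $g$ be a strict mixture, with $a$ and $b$ as in Definition~\ref{def:mixture} and normalized by \eqref{eq:normal}. Let $G$ be regular with $\qG>\qF$, and fix $x_*\in J$. Then
\begin{equation}\label{eq:series}
h(x):=\sum_{n\geq1}\Big(a\big(F(T^{-n}x)\big)-a\big(F(T^{-n}x_*)\big)\Big)
-\sum_{n\geq0}\Big(b\big(F(T^{n}x)\big)-b\big(F(T^{n}x_*)\big)\Big)
\end{equation}
is the derivative of a generator $\phi$, the radius $\ep:=\DB_\phi(G,F)$ is finite, and $G$ is the unique solution of \eqref{eq:problem}.
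\end{proposition}

The generator in Proposition~\ref{prop:series} need not be smooth or satisfy any growth condition. The next result shows that standard generators produce nearly as many worst cases. It also covers arbitrary distortion functions, and worst cases with atoms or gaps. Let
\[
\D:=\{G\in\M:\ \qG\geq\qF\}.
\]
We say that a subset of $\M$ is \emph{dense in $\D$} if its closure contains $\D$. It is \emph{nowhere dense in $\D$} if its closure contains no non-empty relatively open subset of $\D$.

\begin{theorem}[Dense or nowhere dense]\label{thm:dichotomy}
Let $g$ be a distortion function.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The worst cases are dense in $\D$ if and only if $g$ is a non-degenerate mixture. In that case, the worst cases produced by standard generators are already dense in $\D$.
\item If $g$ is not a mixture, the worst cases are nowhere dense in $\D$.
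\end{enumerate}
\end{theorem}

Neither condition involves $F$. The idea behind (ii) is as follows. By \eqref{eq:cohom}, the measure $\dd\phi'$ is carried along the orbits of $T$. It gains mass where $\gamma$ increases and loses mass where $\gamma$ decreases, and it must stay non-negative. The amount that crosses a level $s$ is $\gamma(s)$. For a given $G$, later losses may be covered by later gains. After an arbitrarily small perturbation of $G$, however, gains and losses occur almost entirely on different orbits. All losses beyond $s$ must then be covered by $\gamma(s)$ alone, which is condition \eqref{eq:test}.

\begin{remark}[Expected Shortfall]
The distortion function of $\mathrm{ES}_\alpha$ is a degenerate mixture with $r=0$, because $\gamma$ vanishes on $(0,\alpha)$. Above $\alpha$, the freedom of Proposition~\ref{prop:series} remains. Let $G\in\M$ satisfy $\qG=\qF$ on $(0,\alpha]$ and $\qG(\alpha+)>q:=\qF(\alpha)$, and let $\qG$ be continuous, strictly increasing and larger than $\qF$ on $(\alpha,1)$. Set $T=\qG\circ F$ on $(q,\infty)$ and $Tq=\qG(\alpha+)$. Take any continuous strictly increasing $h$ on $(j_0,Tq]$ with $h(Tq)-h(q)=1/(1-\alpha)$, and extend it to $J$ by $h(Tx)=h(x)+1/(1-\alpha)$ for $x\geq q$. Then $h(\qG)-h(\qF)=\gamma$, and identity \eqref{eq:three} shows that $G$ is the unique worst case for $\phi'=h$ and $\ep=\DB_\phi(G,F)$.
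\end{remark}

\section{Worst cases over intersections}\label{sec:several}

We now allow $m\geq1$ references, which need not be ordered. Each party chooses its own generator and radius.

\begin{theorem}[Consensus models]\label{thm:several}
Let $g$ be a strict mixture. A regular distribution $G$ is a worst case if and only if
\[
\qG(u)>\min_{1\leq i\leq m}\qF_i(u)\qquad\text{for all }u\in(0,1).
\]
The generators and radii can then be chosen such that $G$ is the unique maximizer.
\end{theorem}

If the references cross, such a $G$ need not dominate any one of them. If some reference also lies above $G$ at every level, the shape of $g$ no longer matters.

\begin{corollary}\label{cor:between}
Let $g$ be absolutely continuous with a continuous, possibly signed, weight function of bounded variation. Every regular $G$ with $\min_i\qF_i<\qG<\max_i\qF_i$ on $(0,1)$ is a worst case, and it is the unique maximizer for suitable generators and radii.
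\end{corollary}

Above all references, additional parties do not remove the obstruction found for a single ball.

\begin{proposition}\label{prop:persist}
Theorem~\ref{thm:dichotomy} holds for every $m$, with $\D:=\{G\in\M:\qG\geq\max_i\qF_i\}$.
\end{proposition}

\section{Applications}\label{sec:examples}

\subsection{Example 1: a sharp threshold}

For $\theta\in[0,1]$, let $g(t)=(1-\theta)t+\theta(3t^2-2t^3)$. Then $H_g$ is a weighted average of the mean and the expected median of three independent copies of the loss. The weight function $\gamma(u)=1-\theta+6\theta u(1-u)$ starts at $1-\theta$, rises by $3\theta/2$ and falls by the same amount. Condition \eqref{eq:test} therefore reads $3\theta/2\leq1-\theta$, and $g$ is never degenerate. For every reference, the worst cases are dense in $\D$ if $\theta\leq2/5$ and nowhere dense if $\theta>2/5$. For $\theta<2/5$ the mixture is strict, so that every regular $G$ with $\qG>\qF$ is a worst case.

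\subsection{Example 2: the generator behind a proportional stress}

Let $F$ be lognormal with parameters $\mu$ and $\sigma$ on $J=(0,\infty)$. Let $H_g$ be the Wang transform, with $\gamma(u)=\exp(\theta\Phi^{-1}(u)-\theta^2/2)$ and $\theta>0$. Consider the scenario $\qG=c\qF$, in which all losses are multiplied by $c>1$. Here $Tx=cx$ and $w(x)$ is proportional to $x^{\theta/\sigma}$, so that a positive multiple of $x^{\theta/\sigma}$ solves \eqref{eq:cohom}. The scenario is thus a worst case for $\phi(x)=x^{1+\theta/\sigma}$. By Corollary~\ref{cor:identify}, no other ball around $F$ produces it.

\subsection{Example 3: a consensus below both references}

In \citet[Section~5.1]{LVB}, the regulator's ball is centred at an Inverse Weibull distribution $F_1$ and the insurer's at a Gamma distribution $F_2$. Their means agree, so that their quantile functions cross. We keep these references and let $H_g$ be the Wang transform. By Theorem~\ref{thm:several}, for every $\delta>0$,
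\[
\qG=(1+\delta)\min\{\qF_1,\qF_2\}
\]
is the most prudent model acceptable to both parties, for suitable generators and radii. As $\gamma>0$, we have $H_g(G)<\min\{H_g(F_1),H_g(F_2)\}$ for small $\delta$. The robust assessment is then lower than the assessment under either reference. This cannot happen with two quadratic generators, because a non-empty intersection then contains a convex combination of $\qF_1$ and $\qF_2$.

\appendix
\section{Proofs}

For $G\in\M$ and non-decreasing functions $h_1,\dots,h_m$ on $J$, we write
\begin{equation}\label{eq:e}
e_i:=h_i(\qG)-h_i(\qF_i),\qquad e:=e_1+\dots+e_m .
\end{equation}
For $\xi\in C_c^1(J)$ and small $|\tau|$, the map $x\mapsto x+\tau\xi(x)$ is an increasing diffeomorphism of $J$. We denote by $G^\tau\in\M$ the distribution with quantile function $\qG+\tau\xi(\qG)$.

\subsection{Optimality conditions}

\begin{lemma}\label{lem:foc}
\begin{enumerate}[label=(\alph*),leftmargin=*]
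\item Let $G$ be a worst case. There are $\lambda_i\geq0$, with $\lambda_i=0$ unless the $i$th constraint binds, such that the functions $h_i=\lambda_i\phi_i'$ satisfy
\begin{equation}\label{eq:foc}
\int_J\xi'(x)\,g\big(1-G(x)\big)\,\dd x=\int_0^1e(u)\,\xi\big(\qG(u)\big)\,\dd u
\end{equation}
for every $\xi\in C_c^1(J)$ for which $\xi(\qG)$ vanishes near $0$ and $1$. If $g$ has a weight function $\gamma\in L^2(0,1)$, the left-hand side equals $\langle\gamma,\xi(\qG)\rangle$.
\item Let $G$ be regular and let $g$ be monotone or continuous. If \eqref{eq:foc} holds for some non-decreasing $h_i$ and all $\xi\in C_c^1(J)$, then $g$ is absolutely continuous and $\gamma=e$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the convex set of quantile functions of members of $\M$ for which all $m$ divergences are finite. On this set $H_g$ is affine, the divergences are convex, and Slater's condition holds. By the Lagrange multiplier theorem \citep[Section~8.3]{Luenberger}, $G$ maximizes $H_g-\sum_i\lambda_i\DB_{\phi_i}(\cdot,F_i)$ on this set, for multipliers $\lambda_i\geq0$ that satisfy complementary slackness.

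The substitution $y=x+\tau\xi(x)$ in the definition of $H_g$ gives
\[
H_g(G^\tau)=H_g(G)+\tau\int_J\xi'(x)\,g\big(1-G(x)\big)\,\dd x,
\]
which also proves the last assertion. The perturbation is confined to a compact set of levels, on which all quantile functions involved stay in a compact subset of $J$. Hence the divergences of $G^\tau$ are finite and can be differentiated under the integral sign. Setting the derivative of the Lagrangian at $\tau=0$ equal to zero gives \eqref{eq:foc}.

(b) The function $e$ is locally bounded; let $E$ be a primitive. By Fubini's theorem, the right-hand side of \eqref{eq:foc} equals $-\int_J\xi'(x)E(G(x))\,\dd x$. Thus $g(1-G(x))+E(G(x))$ is constant for a.e.\ $x$, and $g(1-u)+E(u)$ is constant on a dense set of levels $u$. Since $E$ is continuous and $g$ is monotone or continuous, it is constant on $(0,1)$. Finally, $g$ has bounded variation and is continuous at $0$ and $1$, so that it is absolutely continuous on $[0,1]$.
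\end{proof}

\begin{lemma}\label{lem:verify}
Let $G$ be regular, let $g$ be absolutely continuous, and let $\phi_i$ be generators with derivatives $h_i$. Suppose that $e_i\in L^2(0,1)$ for all $i$ and that $e=\gamma$ a.e. Then $G$ is a worst case for these generators and suitable radii, and it is the unique maximizer. For $m=1$, the radius is $\DB_{\phi_1}(G,F_1)$.
\end{lemma}

\begin{proof}
Since $B_{\phi_i}(z,y)\leq(h_i(z)-h_i(y))(z-y)$, the number $d_i:=\DB_{\phi_i}(G,F_i)$ is at most $\langle e_i,\qG-\qF_i\rangle<\infty$. The three-point identity for Bregman divergences gives
\begin{equation}\label{eq:three}
\DB_{\phi_i}(P,F_i)=d_i+\langle e_i,\qP-\qG\rangle+\DB_{\phi_i}(P,G),\qquad P\in\M .
\end{equation}
Regularity of $G$ has not been used so far. By Carath\'eodory's theorem for cones, $\gamma=\sum_{i\in S}\lambda_ie_i$ for some non-empty index set $S$, with $\lambda_i>0$ and $(e_i)_{i\in S}$ linearly independent. Put $\ep_i=d_i$ for $i\in S$ and $\ep_i=d_i+1$ otherwise.

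As $G$ is regular, the functions $\xi(\qG)$ with $\xi\in C_c^1(J)$ are dense in $L^2(0,1)$. By linear independence, one of them satisfies $\langle e_i,\xi(\qG)\rangle<0$ for all $i\in S$. Since $\DB_{\phi_i}(G^\tau,G)=o(\tau)$, identity \eqref{eq:three} shows that $G^\tau$ satisfies all constraints strictly for small $\tau>0$. In particular, all radii are positive. For every feasible $P$, \eqref{eq:three} also gives
\[
H_g(G)-H_g(P)=-\sum_{i\in S}\lambda_i\langle e_i,\qP-\qG\rangle\geq\sum_{i\in S}\lambda_i\,\DB_{\phi_i}(P,G),
\]
and the right-hand side is positive unless $P=G$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:criterion} and Corollary~\ref{cor:identify}}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
As $\gamma\not\equiv0$, the multiplier in Lemma~\ref{lem:foc} is positive. By Lemmas~\ref{lem:foc} and~\ref{lem:verify}, the equivalence classes of generators that produce $G$ therefore correspond one-to-one to the continuous strictly increasing solutions of \eqref{eq:cohom}, modulo constants.

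\emph{Step 1: a lower bound.} If $h$ is a non-decreasing solution, then $h+w_n=h\circ T^n$ is non-decreasing for every $n\in\mathbb Z$. The $j$th term in \eqref{eq:M} is thus at most $h(x_j)-h(x_{j-1})$, so that
\begin{equation}\label{eq:lower}
M(x,y)\leq h(y)-h(x).
\end{equation}
This proves the first claim. From now on, let $M$ be finite.

\emph{Step 2: the function $h_0$.} Partitions can be concatenated, and a point can be inserted without changing the sum by repeating an integer. Hence $M(x,z)=M(x,y)+M(y,z)$ for $x<y<z$, and $h_0$ exists. Given $\eta>0$, choose a sum in \eqref{eq:M} that exceeds $M(x,y)-\eta$. Replacing $x_0=x$ by a nearby $x'>x$ changes it by less than $\eta$, so that $M(x,x')=M(x,y)-M(x',y)<2\eta$. The same argument applies at $y$, and so $h_0$ is continuous. Finally, $T$ maps the partitions of $[x,y]$ onto those of $[Tx,Ty]$, and $w_n\circ T=w_{n+1}-w$. Therefore
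\[
M(Tx,Ty)=M(x,y)+w(y)-w(x),
\]
which says that $\kappa$ is constant. By \eqref{eq:lower}, $A=h-h_0$ is non-decreasing for every non-decreasing solution $h$, and \eqref{eq:cohom} is equivalent to $A\circ T-A=\kappa$. This proves (ii).

\emph{Step 3: the case $\kappa\neq0$.} A non-decreasing $A$ with $A\circ T-A=\kappa$ can only exist under (a). Under (a), the intervals with endpoints $T^nx_*$ and $T^{n+1}x_*$, $n\in\mathbb Z$, tile $J$ for any $x_*\in J$. Every continuous strictly increasing $A$ between $x_*$ and $Tx_*$ with $A(Tx_*)-A(x_*)=\kappa$ extends to a continuous strictly increasing solution on $J$. Hence $G$ is a worst case, and the generator is not unique.

\emph{Step 4: the case $\kappa=0$.} Let $\Omega=\{x:Tx\neq x\}$. The orbit of a point of $\Omega$ stays in its component and tends to the two ends of that component. A non-decreasing $A$ thus satisfies $A\circ T=A$ if and only if it is constant on each component of $\Omega$. So (b) is necessary. It is sufficient, as we may take for $A$ a primitive of $\Id_{J\setminus\Omega}$.

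If $G$ is a worst case, then $J\setminus\Omega=\{w=0\}$ by \eqref{eq:cohom}. If this set is countable, the atomless measure $\dd A$ vanishes and the generator is unique. If it is uncountable, it contains a Cantor set and carries an atomless probability measure. Adding the cdf of this measure to a solution gives another one. This completes the proof of (i) and (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:identify}]
In case (a) of Theorem~\ref{thm:criterion}, $\kappa\,(h_0\circ T-h_0)\geq0$, so that $|w|\geq|\kappa|>0$. This contradicts $\inf|\gamma|=0$. Hence $\kappa=0$, and the two generators are equivalent. Both multipliers are positive, so that both constraints bind at the common worst case, and the balls coincide.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:series}, Theorem~\ref{thm:several} and Corollary~\ref{cor:between}}

\begin{lemma}\label{lem:series}
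Let $F$ and $G$ be regular with $\qG>\qF$. Let $a,b\geq0$ be non-decreasing and non-increasing on $(0,1)$, respectively. Then there is a non-decreasing $h$ on $J$ with $h(\qG)-h(\qF)=a+b$. It is continuous if $a$ and $b$ are, and strictly increasing if one of them is strictly monotone.
\end{lemma}

\begin{proof}
We may assume \eqref{eq:normal}, and we define $h$ by \eqref{eq:series}. Since $Tx>x$ for all $x$, we have $T^nx\to\infty$ and $T^{-n}x\to j_0$ as $n\to\infty$. On $[T^{-l}x_*,T^lx_*]$, the $n$th term of the first series is bounded in absolute value by
\[
a\big(F(T^{l-n}x_*)\big)-a\big(F(T^{-l-n}x_*)\big).
\]
These bounds telescope to a finite sum, and the second series is treated in the same way. Both series therefore converge locally uniformly, which gives the claims on monotonicity and continuity. Telescoping once more and using \eqref{eq:normal}, we find $h(Tx)-h(x)=a(F(x))+b(F(x))$.
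\end{proof}

Proposition~\ref{prop:series} follows from this construction and Lemma~\ref{lem:verify}.

\begin{proof}[Proof of Theorem~\ref{thm:several}]
The weight function of a strict mixture is continuous and positive on $(0,1)$. If $G$ is a worst case, then $e=\gamma$ everywhere, by Lemma~\ref{lem:foc} and continuity. At each level $u$, some $e_i(u)$ is thus positive, which forces $\qG(u)>\qF_i(u)$.

Conversely, let $F:=\max_iF_i$. This is a regular distribution with $\qF=\min_i\qF_i<\qG$.

\emph{Step 1: splitting a generator among the parties.} Let $\tilde\gamma=\tilde a+\tilde b$ be of the form \eqref{eq:ab}, with $\tilde a$ and $\tilde b$ continuous. Lemma~\ref{lem:series} gives a continuous non-decreasing $\tilde h$ with $\tilde h(\qG)-\tilde h(\qF)=\tilde\gamma$. Partition $J$ into Borel sets $E_1,\dots,E_m$ such that $F_i=F$ on $E_i$, and define continuous non-decreasing functions $\tilde h_i$ by $\dd\tilde h_i=\Id_{E_i}\,\dd\tilde h$. Then
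\begin{align*}
\tilde h_i\big(\qG(u)\big)-\tilde h_i\big(\qF_i(u)\big)
&=\int_{E_i}\big(\Id_{\{G(x)\leq u\}}-\Id_{\{F_i(x)\leq u\}}\big)\,\dd\tilde h(x)\\
&=\int_{E_i}\Id_{\{G(x)\leq u<F(x)\}}\,\dd\tilde h(x).
\end{align*}
These $m$ functions of $u$ are non-negative and add up to $\tilde\gamma$.

\emph{Step 2: strict convexity.} Let $a$ and $b$ be as in the definition of a strict mixture, and put $\bar a=\arctan(a)/m$ and $\bar b=\arctan(b)/m$. The functions $r_i:=\bar a\circ G-\bar b\circ F_i$ are bounded, continuous and strictly increasing. Define
\begin{align*}
\tilde\gamma&:=\gamma-\sum_i\big(r_i(\qG)-r_i(\qF_i)\big)\\
&\phantom{:}=\Big(a-m\bar a+\sum_i\bar a\circ G\circ\qF_i\Big)+\Big(b-m\bar b+\sum_i\bar b\circ F_i\circ\qG\Big).
\end{align*}
As $x-\arctan x$ is non-negative and increasing on $[0,\infty)$, this is a decomposition of the kind required in Step~1, and $\tilde\gamma\in L^2(0,1)$. The functions $h_i:=\tilde h_i+r_i$ are continuous and strictly increasing, and they satisfy $e_i\in L^2(0,1)$ and $e=\gamma$. Lemma~\ref{lem:verify} applies.
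\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:between}]
Write $\gamma=\gamma_1-\gamma_2$, where both functions are bounded, positive, continuous and strictly increasing. The preceding construction does not use the normalization $g(1)=1$. It thus gives continuous strictly increasing $h_i$ with bounded $e_i$ and $e=\gamma_1$. Let $P:=\min_iF_i$, so that $\qP=\max_i\qF_i>\qG$. By Lemma~\ref{lem:series}, there is a continuous non-decreasing $k$ with $k(\qP)-k(\qG)=\gamma_2$. Split $k$ as in Step~1, along sets on which $F_i=P$. This gives continuous non-decreasing $k_i$ for which the functions $k_i(\qG)-k_i(\qF_i)$ are non-positive and add up to $-\gamma_2$. Now apply Lemma~\ref{lem:verify} to $h_i+k_i$.
\end{proof}

\subsection{Obstructions in Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:persist}}

We treat all $m\geq1$ together. Let $f:=\max_i\qF_i$, and let $\D_0$ be the set of regular $G$ with $\qG>f$. This set is dense in $\D$. Indeed, given $G\in\D$, take a bounded, continuous, non-decreasing $q$ close to $\qG$ in $L^2(0,1)$. For small $\delta>0$, the function $\max\{q(u)+\delta\log u,\,f(u)+\delta u\}$ is close to $\qG$ and is the quantile function of a member of $\D_0$.

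If $G_n\to G$ in $\M$ and $G$ is regular, then $G_n\to G$ uniformly and $\qG_n\to\qG$ locally uniformly. For each $\xi\in C_c^1(J)$, the functions $\xi(\qG_n)$ therefore vanish outside a fixed compact subset of $(0,1)$ for all large $n$.

\begin{lemma}\label{lem:limit}
Let $g$ be a distortion function and let $G\in\D_0$ be a limit of worst cases. Then $g$ is absolutely continuous, and $\gamma=e$ a.e.\ for some non-decreasing right-continuous functions $h_1,\dots,h_m$.
\end{lemma}

\begin{proof}
Let $G_n\to G$ be worst cases, with functions $h_{i,n}$ as in Lemma~\ref{lem:foc}(a). We add constants such that these functions vanish at a fixed point of $J$.

We first show that they are locally uniformly bounded. Fix $i$ and $x\in J$. As $G(x)<F_i(x)$, there are a compact interval $I\subset(0,1)$ of positive length and points $x'<x<x''$ such that $\qF_i<x'$ and $\qG_n>x''$ on $I$ for all large $n$. Choose $\xi\geq0$ in $C_c^1(J)$ that equals $1$ on a neighbourhood of $\qG(I)$. For large $n$, we have $\qG_n>f$ wherever $\xi(\qG_n)\neq0$. Each of the $m$ terms on the right-hand side of \eqref{eq:foc} then has a non-negative integrand, and so
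\[
|I|\,\big(h_{i,n}(x'')-h_{i,n}(x')\big)\leq\int_J|\xi'(y)|\,\dd y .
\]
Every compact subinterval of $J$ is covered by finitely many such intervals $(x',x'')$, which proves the claim.

By Helly's selection theorem, along a subsequence, each $h_{i,n}$ converges to a non-decreasing right-continuous $h_i$ at all continuity points of $h_i$. For all but countably many $u$, both $\qG(u)$ and $\qF_i(u)$ are such points, and then
\[
h_{i,n}\big(\qG_n(u)\big)-h_{i,n}\big(\qF_i(u)\big)\to e_i(u).
\]
Likewise, $g(1-G_n(x))\to g(1-G(x))$ for all but countably many $x$. By dominated convergence, \eqref{eq:foc} holds for $G$, and Lemma~\ref{lem:foc}(b) applies.
\end{proof}

\begin{proof}[Proof of part (ii)]
Suppose that a non-empty relatively open set $\mathcal O\subseteq\D$ consists of limits of worst cases, and choose $G_0\in\mathcal O\cap\D_0$. By Lemma~\ref{lem:limit}, $g$ is absolutely continuous, and we may take $\gamma$ right-continuous and of locally bounded variation. We show that \eqref{eq:test} holds, so that $g$ is a mixture.

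If \eqref{eq:test} fails, there are $0<s<t<1$ with $\nu^-((s,t])>\gamma(s)$. After moving $s$ and $t$ slightly to the right, we may assume that they are not atoms of $\nu$. By the Hahn decomposition, there is a Borel set $N\subseteq(s,t]$ with $-\nu(N)>\gamma(s)$.

\emph{Step 1: a nearly discrete perturbation of $G_0$.} Choose a grid $s=u_0<\dots<u_l=t$ that contains no atom of $\nu$. We take it so fine that every regular $G$ with $\qG=\qG_0$ at the grid points and outside $(s,t)$ lies in $\mathcal O\cap\D_0$. This is possible because $\qG_0$ is uniformly continuous and $\qG_0-f$ is bounded away from zero on $[s,t]$. Next choose
\[
z_j\in\big(\qG_0(u_{j-1}),\qG_0(u_j)\big),\qquad j=1,\dots,l,
\]
such that none of the levels $F_i(z_j)$ is a grid point or an atom of $\nu$. This excludes only countably many choices. For small $\delta>0$, let
\begin{gather*}
U:=\bigcup_{j=0}^l[u_j-\delta,u_j+\delta],\qquad Z:=\bigcup_{j=1}^l[z_j-\delta,z_j+\delta],\qquad V:=\bigcup_{i=1}^mF_i(Z),\\
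C:=(s,t]\cap\big((N\cup U)\setminus V\big).
\end{gather*}
As $\delta\downarrow0$, the sets $U$ and $V$ shrink to disjoint finite sets without atoms of $\nu$. We may therefore fix $\delta$ such that $U\cap V=\emptyset$ and
\begin{equation}\label{eq:violate}
-\nu(C)>\gamma(s).
\end{equation}
Let $\qG=\qG_0$ at the grid points and outside $(s,t)$. Set $\qG(u_{j-1}+\delta)=z_j-\delta$ and $\qG(u_j-\delta)=z_j+\delta$, and interpolate linearly. For small $\delta$, this defines a distribution $G\in\mathcal O\cap\D_0$, and $\qG$ maps $(s,t]\setminus U$ into $Z$.

\emph{Step 2: an invariance property.} We claim that, for every $i$ and $x\in J$,
\begin{equation}\label{eq:invariant}
F_i(x)\in C\ \text{ and }\ G(x)\notin C\quad\Longrightarrow\quad\qF_i(s)<x\leq\qG(s).
\end{equation}
Indeed, $F_i(x)\in C$ implies $x>\qF_i(s)$, $x\notin Z$ and $G(x)<F_i(x)\leq t$. If $G(x)>s$, then $x\notin Z$ gives $G(x)\in U\cap(s,t]\subseteq C$. Hence $G(x)\leq s$.

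\emph{Step 3: the contradiction.} Apply Lemma~\ref{lem:limit} to $G$, and let $\mu_i$ be the Stieltjes measure of $h_i$. By right-continuity, $\gamma=e$ everywhere. Comparing the Stieltjes measures of both sides and using \eqref{eq:invariant}, we obtain
\begin{align*}
-\nu(C)&=\sum_i\Big(\mu_i\{x:F_i(x)\in C\}-\mu_i\{x:G(x)\in C\}\Big)\\
&\leq\sum_i\mu_i\big((\qF_i(s),\qG(s)]\big)=e(s)=\gamma(s).
\end{align*}
This contradicts \eqref{eq:violate}.
\end{proof}

\begin{proof}[Proof of necessity in part (i)]
In view of (ii), it remains to consider a degenerate mixture. After shrinking the intervals $I_0,\dots,I_{2r}$, we may assume that they lie in some $[s,t]\subset(0,1)$. Fix $x_0>f(t)$ and a distribution $G\in\D_0$ with $\qG(s)>x_0$, for instance $\qG(u)=f(u)+Ku$ with $K$ large. Suppose that worst cases $G_n$ converge to $G$, and let $h_{i,n}$ be as in Lemma~\ref{lem:foc}(a).

For large $n$, the multipliers are not all zero. This follows from \eqref{eq:foc} with a fixed $\xi$ for which $\langle\gamma,\xi(\qG)\rangle>0$. The function $e$ that belongs to $G_n$ is the sum of
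\[
\hat a:=\sum_i\big(h_{i,n}(\qG_n)-h_{i,n}(x_0)\big)\qquad\text{and}\qquad
\hat b:=\sum_i\big(h_{i,n}(x_0)-h_{i,n}(\qF_i)\big).
\]
For large $n$, on $[s,t]$, the function $\hat a$ is non-negative and non-decreasing, and $\hat b$ is positive and non-increasing.

Choose non-zero functions $\xi_j\geq0$ in $C_c^1(\qG(I_j))$. For large $n$, $\xi_j(\qG_n)$ vanishes outside $I_j$ and has a positive integral. Let $\hat a_j$ and $\hat b_j$ be the averages of $\hat a$ and $\hat b$ with this weight. They are non-decreasing and non-increasing in $j$, respectively, and \eqref{eq:foc} gives $c_j=\hat a_j+\hat b_j$. Hence
\[
0=\sum_{j=0}^{2r}(-1)^jc_j\geq\hat a_0+\hat b_{2r}>0,
\]
a contradiction. So $G$ is not a limit of worst cases.
\end{proof}

\subsection{Density in Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:persist}}

Let $g$ be a non-degenerate mixture. It suffices to treat $m=1$, because a worst case around $F=F_1$ remains one when sufficiently large quadratic balls around $F_2,\dots,F_m$ are added. The first lemma allows us to work with generators that have kinks.

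\begin{lemma}\label{lem:smooth}
Let $c>0$, and let $h\colon J\to\R$ be such that $h(x)-cx$ is non-decreasing and $h(\qF)\in L^2(0,1)$. Then
\[
Q_h(u):=\inf\Big\{x\in J:\ h(x)\geq\big(h(\qF)+\gamma\big)^\uparrow(u)\Big\}
\]
is an $L^2$-limit of quantile functions of worst cases for standard generators.
\end{lemma}

\begin{proof}
By truncating $h(x)-cx$, extending it by a constant to the left of $J$ and mollifying, we obtain derivatives $h_n$ of standard generators with $h_n'\geq c$ and $h_n(\qF)\to h(\qF)$ in $L^2(0,1)$. By monotonicity, $h_n\to h$ at every continuity point of $h$. The functions $k_n:=(h_n(\qF)+\gamma)^\uparrow$ converge to $k:=(h(\qF)+\gamma)^\uparrow$ in $L^2(0,1)$ and, being monotone, also a.e.

The isotonic projection preserves order and integrals. As $\gamma\geq0$ has integral one, $Q_n:=h_n^{-1}(k_n)$ differs from $\qF$ and satisfies
\[
\qF\leq Q_n\leq\qF+\big(k_n-h_n(\qF)\big)/c .
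\]
In particular, $Q_n$ takes values in $J$, and by \eqref{eq:forward} it is the quantile function of a worst case. Since $h$ is strictly increasing, $h(x)<k(u)$ for $x<Q_h(u)$ and $h(x)>k(u)$ for $x>Q_h(u)$. It follows that $Q_n\to Q_h$ a.e. The upper bounds above converge in $L^2(0,1)$, so that $Q_n\to Q_h$ in $L^2(0,1)$ by Vitali's theorem.
\end{proof}

The second lemma shows that one of the two components of $\gamma$ may be assumed positive, at the price of a change on a short interval.

\begin{lemma}\label{lem:modify}
There is a level $u_0\in(0,1)$ such that every neighbourhood of $u_0$ contains an open, possibly empty, interval $I$ for which there is a function $\tilde\gamma$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\tilde\gamma=\gamma$ a.e.\ outside $I$, and $\tilde\gamma=\tilde a+\tilde b$ is of the form \eqref{eq:ab}, where $\tilde a,\tilde b\in L^2(0,1)$ and one of them is positive on $(0,1)$.
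\item If $k\in L^2(0,1)$ and both $k$ and $k+\tilde\gamma$ are non-decreasing, then $(k+\gamma)^\uparrow=k+\gamma$ a.e.\ outside $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b(u)=\nu^-((u,1))$ and $a=\gamma-b$. If one of them is positive on $(0,1)$, take $I=\emptyset$ and $\tilde\gamma=\gamma$. Otherwise $a$ vanishes near $0$ and $b$ vanishes near $1$. Then
\[
S_+:=\supp\nu^+\cup\{1\}\qquad\text{and}\qquad S_-:=\supp\nu^-\cup\{0\}
\]
are compact, with $0\notin S_+$ and $1\notin S_-$.

\emph{Step 1: the two sets meet.} Suppose that they are disjoint. Only finitely many components of $[0,1]\setminus(S_+\cup S_-)$ then have an endpoint in each set. Their number is odd, as $0\in S_-$ and $1\in S_+$; call them $I_0<\dots<I_{2r}$. On $I_j$, the functions $a$ and $b$ have constant values $a_j$ and $b_j$. These satisfy $a_0=b_{2r}=0$, as well as $b_{2j}=b_{2j+1}$ and $a_{2j+1}=a_{2j+2}$ for $0\leq j<r$. Hence $\sum_j(-1)^j(a_j+b_j)=0$, and $g$ is degenerate. So there is a point $u_0\in S_+\cap S_-$.

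\emph{Step 2: reducing the variation near $u_0$.} Let $I=(u_1,u_2)$ be a short interval around $u_0$, with $\gamma$ continuous at $u_1$ and $u_2$. Both $\nu^+(I)$ and $\nu^-(I)$ are positive. Define
\[
L:=\min_{v\in[u_1,u_2]}\frac1{v-u_1}\int_{u_1}^v\gamma(u)\,\dd u,\qquad
R:=\max_{v'\in[u_1,u_2]}\frac1{u_2-v'}\int_{v'}^{u_2}\gamma(u)\,\dd u,
\]
where the averages are extended to $v=u_1$ and $v'=u_2$ by continuity. Then $L\leq\gamma(u_1)$, $R\geq\gamma(u_2)$ and $L\leq R$. For optimal $v$ and $v'$, Fubini's theorem gives $R-L=\int_I\omega\,\dd\nu$, where
\[
\omega(u):=\min\Big\{1,\frac{u-u_1}{v-u_1}\Big\}+\min\Big\{1,\frac{u_2-u}{u_2-v'}\Big\}-1
\]
and a fraction with denominator zero is read as $\infty$. The function $\omega$ is concave with values in $[0,1]$, so that it is either zero on all of $I$ or positive on all of $I$. In both cases, $\eta:=\nu^+(I)-(R-L)$ is positive.

Let $\tilde\gamma$ be right-continuous, equal to $\gamma$ outside $[u_1,u_2)$, and affine on $I$ with limits $L$ and $R$. Its positive variation on $[u_1,u_2]$, jumps included, is $\nu^+(I)-\eta$. Its net increment is unchanged, so that its negative variation there is $\nu^-(I)-\eta$. Let $\tilde b(u)$ be the negative variation of $\tilde\gamma$ on $(u,1)$. Then $\tilde a:=\tilde\gamma-\tilde b$ is non-decreasing and equals $a+\eta$ on $(0,u_1)$. Hence $\tilde a\geq\eta$, which proves (a).

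\emph{Step 3: proof of (b).} The isotonic projection of $k+\gamma$ on $I$ is the derivative of the greatest convex minorant of its primitive. Its values therefore lie between the infimum of the averages of $k+\gamma$ over initial segments of $I$ and the supremum of the averages over final segments. They thus lie between
\[
k(u_1+)+L=(k+\tilde\gamma)(u_1+)\qquad\text{and}\qquad k(u_2-)+R=(k+\tilde\gamma)(u_2-).
\]
Extending this projection by $k+\tilde\gamma$ outside $I$ gives a non-decreasing function. It minimizes the distance to $k+\gamma$ both on $I$ and outside $I$, and so it equals $(k+\gamma)^\uparrow$.
\end{proof}

\begin{proof}[Proof of sufficiency in part (i)]
By Lemma~\ref{lem:smooth}, it suffices to approximate $\qG$, for each $G\in\D_0$, by functions $Q_h$. Take $u_0$, $I$ and $\tilde\gamma=\tilde a+\tilde b$ from Lemma~\ref{lem:modify}. Fix $u_*\in(u_0,1)$, and let $0<s<u_0<u_*<t<1$, with the closure of $I$ contained in $(s,u_*)$. For $c>0$, consider on $[s,t]$ the functions
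\[
a_c:=\tilde a+c\qF\qquad\text{and}\qquad b_c:=\tilde b\circ F\circ\qG-c\qG .
\]
The first is non-decreasing and the second is non-increasing. As $\tilde a$ or $\tilde b$ is positive, we can choose $c$ so small that $a_c(s)+b_c(t)>0$. After a constant is moved from one function to the other, both are non-negative on $[s,t]$. We extend them by constants to $(0,1)$. Lemma~\ref{lem:series} gives a non-decreasing $\rho$ with
\[
\rho(\qG)-\rho(\qF)=a_c+b_c\qquad\text{on }[s,t].
\]
This identity only involves the values of $\rho$ on $[\qF(s),\qG(t)]$, so that we may truncate $\rho$ and assume that it is bounded. Define
\[
h(x):=cx-\tilde b\big(F(x)\big)+\rho(x)+\big(x-\qG(t)\big)_+ .
\]
Then $h$ satisfies the assumptions of Lemma~\ref{lem:smooth}. The function
\[
h(\qF)+\tilde\gamma=c\qF+\tilde a+\rho(\qF)+\big(\qF-\qG(t)\big)_+
\]
is non-decreasing on $(0,1)$, and it equals $h(\qG)$ on $[s,t]$ by the choice of $\rho$. By Lemma~\ref{lem:modify}(b), $(h(\qF)+\gamma)^\uparrow=h(\qF)+\gamma$ a.e.\ outside $I$. Consequently,
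\[
Q_h=\qG\qquad\text{a.e.\ on }[s,t]\setminus I .
\]

It remains to control the other levels. Since $h(x)-x$ is non-decreasing for $x\geq\qG(t)$, we have $h(\qG+\gamma)\geq h(\qF)+\gamma$ on $(t,1)$, and thus $Q_h\leq\qG+\gamma$ a.e.\ there. As $Q_h$ is non-decreasing and $\gamma\geq0$, it follows that
\[
\qF\leq Q_h\leq\max\{\qG,\qG(u_*)\}+\gamma\qquad\text{a.e.\ on }(0,1).
\]
These bounds are square integrable and do not depend on $s$, $t$ or $I$. Now let $s\downarrow0$ and $t\uparrow1$, and let $I$ shrink to $u_0$. By dominated convergence, $Q_h\to\qG$ in $L^2(0,1)$.
\end{proof}

\end{document}
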